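\documentclass[11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newtheorem*{definition*}{Definition}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\logdet}{logdet}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ind}{\mathbf{1}_{\mathcal E}}

\title{Rank-Deficient Simplex-Structured Matrix Factorization: Identifiability and a Near-Sharp Threshold for Volume Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volume minimization is a standard way to make a simplex-structured matrix factorization $X=WH$ unique. Its known guarantees require the number $r$ of basis vectors to equal the rank $d$ of $W$, and its identifiability for $r>d$ was left as an open problem. We prove that, when $W$ is incoherent, the usual log-determinant model has $W$ as its unique global minimizer as long as the data points mix at most about $d^2/r$ basis vectors. This holds under the expanded sufficiently scattered condition. It also holds for polynomially many random sparse data points, including when they span no facet of the convex hull of $W$. The error is linear in the noise level when that level is small. We also prove that the model fails above $d^2/r$. For Gaussian polytopes the two bounds match up to logarithmic factors. In particular, volume minimization identifies up to about $d^2$ basis vectors from data of rank $d$, and beyond that it fails on these polytopes even for separable data.
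\end{abstract}

\section{Introduction}

In blind source separation there are often more sources than independent measurements. For matrix factorization, this means that the basis matrix does not have full column rank. This paper determines how far volume minimization can go in that situation.

\paragraph{Simplex-structured matrix factorization}
Let $\Delta^r=\{h\in\R^r \mid h\ge0,\ e^\top h=1\}$, where $e$ is the all-ones vector. A simplex-structured matrix factorization (SSMF) of $X\in\R^{m\times n}$ is a decomposition $X=WH$ with $W\in\R^{m\times r}$ and all columns of $H$ in $\Delta^r$. The data points then lie in the polytope $\conv(W)$ generated by the columns of $W$. After a normalization, nonnegative matrix factorization (NMF) is a special case. We write $d=\rank(W)$ and call the problem \emph{rank deficient} when $r>d$.

Many polytopes enclose the same data. The minimum-volume model selects one by solving
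\begin{equation}\tag{Min-Vol}\label{minvol}
\min_{W',H'}\ f(W')=\logdet(W'^\top W'+\delta I_r)\quad\text{such that}\quad X=W'H',\quad H'(:,j)\in\Delta^r\ \text{ for all } j,
\end{equation}
where $\delta>0$. In practice the constraint is usually replaced by a penalty, and one minimizes $\|X-W'H'\|_F^2+\tilde\lambda f(W')$.

\paragraph{Identifiability}
We say that \ref{minvol} \emph{identifies} $W$ if its optimal basis matrices are exactly the column permutations of $W$. For $r=d$ this holds under the sufficiently scattered condition (SSC) \cite{FMHS,Lin}. Leplat, Ang and Gillis \cite{LAG} observed that the model can also recover $W$ when $r>d$. Abdolali and Gillis \cite[Section 6.1.3]{AG} state that a guarantee for this case is an open problem. They list the full-rank requirement first among the weaknesses of volume minimization.

The full-rank proofs rely on the fact that any competing factorization is related to $(W,H)$ by an invertible $r$-by-$r$ matrix, whose determinant can then be bounded. When $r>d$ there is no such matrix. A competitor may represent different data points by unrelated subsets of its columns. It may also enclose the data with a few long columns and set the others to zero.

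\paragraph{Contribution and outline of the paper}
We show that the answer is governed by the ratio $d^2/r$. Section~\ref{sec:related} reviews earlier work and Section~\ref{sec:cond} states our conditions. The results are as follows.
\begin{enumerate}
\item In Section~\ref{sec:main}, we prove the main result (Theorem~\ref{th:main}). Let $W$ be incoherent, let $\delta$ be small, and let $k\le d^2/(r\,\mathrm{polylog}\,r)$. Then $W$ is the unique minimizer of $f$ among the matrices whose convex hull contains most random mixtures of about $k$ columns of $W$. The statement is global and is stable under noise.
\item In Section~\ref{sec:data}, we deduce that \ref{minvol} identifies $W$ under the expanded SSC (Theorem~\ref{th:ssc}), and from polynomially many random sparse data points (Theorem~\ref{th:random}).
\item In Section~\ref{sec:threshold}, we prove that \ref{minvol} fails when $k$ exceeds a constant multiple of $d^2/r$ (Theorem~\ref{th:fail}). For Gaussian polytopes this locates the threshold up to logarithmic factors (Theorem~\ref{th:gauss}).
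\end{enumerate}
We have not optimized the powers of $\log r$ and of $r$, and they are large. The positive results are therefore statements about high dimension, and they do not cover small examples such as the square in \cite{LAG}. They concern global minimizers, and we make no claim on the cost of computing them.

\section{Related Works: volume minimization and rank deficiency}\label{sec:related}

\paragraph{Separability}
If the columns of $W$ appear in $X$, they can be found in polynomial time, even when $r>d$ \cite{AGKM,SNPA}. This assumption excludes highly mixed data.

\paragraph{Minimum volume, and scattering conditions}
For $1\le p\le\sqrt{r-1}$, the matrix $H$ satisfies the \emph{$p$-SSC} if
\[
\{h\in\Delta^r\mid \|h\|_2\le 1/p\}\subseteq\conv(H).
\]
This is the uniform pixel purity condition of \cite{Lin}, called the expanded SSC in \cite{BGS}. The case $p=1$ is separability, and any $p<\sqrt{r-1}$ gives identifiability when $r=d$ \cite{FMHS,Lin}. Barbarino, Gillis and Saha \cite{BGS} proved robustness to noise under this condition, again for $r=d$. Our threshold $p^2\approx d^2/r$ has the classical order $p^2\approx r$ when $r=d$.

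\paragraph{Facet identification}
Ge and Zou \cite{GZ} recover $W$ by intersecting faces of $\conv(W)$. The facet-based conditions (FBC) of \cite{AG} allow $r>d$, and require $d$ data points on every facet. They lead to a criterion that counts points on facets, and give no guarantee for \ref{minvol}.

\paragraph{Dictionary learning}
For $\ell_1$ dictionary learning, local optimality of the true dictionary is studied in \cite{GS,GW}. Hu and Huang \cite{HH} obtain global identifiability of square dictionaries with a volume criterion. The closest work for $r>d$ is that of Sun and Huang \cite{SH}. They treat signed coefficients that are scattered in a hypercube, with a different objective that adds weighted $\ell_1$ norms of the rows of $H$ to the log-volume. Their result does not address \ref{minvol}.

We borrow several tools from sparse recovery: the restricted isometry property \cite{CT}, dual certificates that interpolate random signs \cite{Fuchs,CP}, and a bound on random submatrices \cite{Tropp}.

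\paragraph{Summary}
Table~\ref{tab} compares the guarantees for SSMF. To our knowledge, ours are the first for \ref{minvol} with $r>d$.

\begin{table}[ht]
\centering\small
\caption{Identifiability results for SSMF. Logarithmic factors are omitted in the last two rows.}\label{tab}
\begin{tabular}{|l||l|l|}\hline
Criterion & Condition on $W$ & Condition on the data\\\hline
Separable NMF \cite{AGKM,SNPA} & columns are vertices & separability\\
Counting points on facets \cite{AG} & columns are vertices & FBC\\
Volume \cite{FMHS,Lin,BGS} & $r=d$ & $p$-SSC with $p^2<r-1$\\
Volume, Theorem~\ref{th:ssc} & incoherent, $r\lesssim d^2$ & $p$-SSC with $p^2\lesssim d^2/r$\\
Volume, Theorem~\ref{th:random} & incoherent, $r\lesssim d^2$ & random, sparsity $k\lesssim d^2/r$\\\hline
\end{tabular}
\end{table}

\section{Incoherence and sparse mixtures}\label{sec:cond}

We write $\|\cdot\|$ for the Euclidean and spectral norms. We set $L=C_0\log r$, where $r\ge2$ and $C_0$ is a sufficiently large absolute constant. Let
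\[
\Sigma=WW^\top+\delta I_m,\qquad \sigma=\lambda_{\min}(\Sigma)^{1/2},\qquad G=W^\top\Sigma^{-1}W .
\]

\begin{assumption}[Incoherence at level $k$]\label{ass}
There is $\ell\in(0,1]$ such that the following hold.
\begin{enumerate}
\item[a.] Every $x\in\R^r$ with at most $\lceil L^{53}/\ell\rceil$ nonzero entries satisfies
$\big|x^\top Gx-\ell\|x\|^2\big|\le L^{-15}\ell\|x\|^2$.
\item[b.] We have $1\le k\le r\ell^2/L^{130}$.
\end{enumerate}
\end{assumption}

These conditions can be understood as follows.
\begin{itemize}
\item As $\delta\to0$, the matrix $G$ tends to the orthogonal projector onto the row space of $W$. In that limit, Assumption~\ref{ass}.a depends only on the linear dependencies among the columns of $W$, and it is automatic when $r=d$. The columns of $W$ themselves may be nonnegative and strongly correlated.
\item Taking traces gives $\ell\approx d/r$ for small $\delta$. Assumption~\ref{ass}.b then reads $k\lesssim d^2/r$.
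\item Some condition on $W$ is needed even for $r=d+1$ and separable data. Take $W=[W_0,w]$, where $\conv(W_0)$ is a simplex and $w$ lies in its affine hull, just outside the middle of a facet. Enlarging $\conv(W_0)$ slightly and replacing $w$ by zero decreases $f$.
\end{itemize}

Next we describe sparse data. Fix a probability law on $(0,\infty)$ with mean $1$ and second moment at most $r$, and let $\omega_1,\dots,\omega_r$ be independent with this law. Independently, let $S$ contain each index $i$ with probability $\theta_i$, independently of the other indices. We denote by $\mathcal D(\theta_1,\dots,\theta_r)$ the law, given $S\ne\emptyset$, of the vector $h\in\Delta^r$ with
\[
h_i=\frac{\omega_i}{\sum_{j\in S}\omega_j}\quad (i\in S),\qquad h_i=0\quad(i\notin S).
\]
Constant weights give plain averages. Exponential weights give uniform points on a random face of $\Delta^r$.

\begin{definition*}
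Let $\theta_i=kG_{ii}/\tr G$. A matrix $W'\in\R^{m\times r}$ is an \emph{$\eta$-cover} if
\[
\Prob\big(\dist(Wh,\conv(W'))>\sigma\eta\big)\le r^{-20}\qquad\text{for } h\sim\mathcal D(\theta_1,\dots,\theta_r).
\]
\end{definition*}

\section{Identifiability of Min-Vol in the rank-deficient case}\label{sec:main}

Throughout this section, Assumption~\ref{ass} holds, $0\le\eta\le r^{-30}$, and $W'$ is an $\eta$-cover with $f(W')\le f(W)$. We will show that $W'$ is close to a column permutation of $W$.

The proof has three steps. We first turn the inequality between volumes into an inequality between squared column norms. We then attach a linear test to each column of $W$, such that these columns violate their tests on average. Finally, we combine the tests into a random halfspace that contains $\conv(W')$ and misses a random data point too often.

We use the parameters
\[
\lambda=1/\ell,\qquad \tau=L^{-3},\qquad \nu=L^{-4},\qquad \kappa=L^{-5},\qquad \varepsilon=L^{-15},\qquad \alpha=L^{-23}.
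\]
Assumption~\ref{ass}.b gives $\lambda^2L^{130}\le r$. We use this, and the fact that $L$ is large, without further mention.

\paragraph{Preliminaries}
Let $V=\Sigma^{-1/2}W$ and $V'=\Sigma^{-1/2}W'$, so that $V^\top V=G$ and $\|V\|\le1$. Write $V(:,i)=\sqrt\ell\,c_iz_i$ with $c_i>0$ and $\|z_i\|=1$, and let $Z=[z_1,\dots,z_r]$. By Assumption~\ref{ass}.a,
\[
|c_i^2-1|\le\varepsilon,\qquad |\ip{z_i}{z_j}|\le2\varepsilon\quad(i\ne j),\qquad \|Z\|^2\le\lambda/(1-\varepsilon).
\]
Moreover $\theta_i=\theta c_i^2$ for a number $\theta$, and
\begin{equation}\label{theta}
\theta\ge\frac1{2r},\qquad \theta_i\ge\frac1{2r},\qquad \theta\lambda^2\le2L^{-130}.
\end{equation}
Any submatrix of $Z$ with at most $\lceil\lambda L^{53}\rceil$ columns has squared norm at most $1+3\varepsilon$. Hence, if $\|u\|^2\le\lambda$ and $t\ge L^{-26}/2$, the set $F=\{i \mid |\ip{u}{z_i}|>t\}$ satisfies
\begin{equation}\label{rip}
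|F|\le2\lambda/t^2,\qquad \sum_{i\in F}\ip{u}{z_i}^2\le(1+3\varepsilon)\|u\|^2 .
\end{equation}
Indeed, a subset of $F$ of size $\lfloor2\lambda/t^2\rfloor+1$ would contradict the norm bound. The norm bound therefore applies to $F$ itself.

\subsection{From the volume to the column norms}

Let $M=V'V'^\top+I-VV^\top=\Sigma^{-1/2}(W'W'^\top+\delta I)\Sigma^{-1/2}$. By Sylvester's determinant identity,
\[
\logdet M=f(W')-f(W)\le0 .
\]

\begin{lemma}\label{lem:M}
We have $M\succeq r^{-8}I$.
\end{lemma}
\begin{proof}
Let $\|x\|=1$, $\phi=V^\top x$ and $t=\|V'^\top x\|_\infty+\eta$. We have $x^\top Mx=\|V'^\top x\|^2+1-\|\phi\|^2$, so we may assume $\|\phi\|^2\ge1/2$. Choose $i$ with $|\phi_i|\ge(2r)^{-1/2}$.

Since $W'$ is an $\eta$-cover, the inequality $|\sum_{j\in S}\omega_j\phi_j|\le t\sum_{j\in S}\omega_j$ fails with probability at most $r^{-20}$. Conditioning on whether $i\in S$, it fails for each of $S\cup\{i\}$ and $S\setminus\{i\}$ with probability at most $2r^{-19}$. The Paley--Zygmund inequality gives $\Prob(\omega_i\ge1/2)\ge1/(4r)$, and Markov's inequality gives $\Prob(\sum_{j=1}^r\omega_j>r^3)\le r^{-2}$. So there is an outcome in which both inequalities hold, $\omega_i\ge 1/2$ and $\sum_j\omega_j\le r^3$. Taking the difference of the two sums gives $|\phi_i|\le4r^3t$. Thus $t\ge2r^{-4}$ and $\|V'^\top x\|\ge r^{-4}$.
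\end{proof}

Let $Q$ be obtained from $M^{-1/2}$ by replacing every eigenvalue larger than $L^2$ with $L^2$. Define
\[
U=[u_1,\dots,u_r]=QV'/\sqrt\ell,\qquad A=[a_1,\dots,a_r]=QV/\sqrt\ell,\qquad q_i=z_i^\top Qz_i .
\]
The matrices $U$ and $A$ are the competitor and the ground truth in new coordinates. We have $a_i=c_iQz_i$ and $\|a_i\|\le2L^2$. Since $QMQ\preceq I$, we also have $\|U\|^2\le\lambda$.

\begin{lemma}\label{lem:quad}
We have
\[
\sum_j\|u_j\|^2+\sum_ic_i^2\Big(2-3q_i^{2/3}+\kappa\|Qz_i-z_i\|^2\Big)+\kappa\|Q-I\|_F^2\ \le\ 0 .
\]
\end{lemma}
\begin{proof}
Let $\psi(q)=3q^{2/3}-3-2\log q$. Since $\psi(1)=0$ and $\psi'(q)=2(q^{2/3}-1)/q$, we have
\[
\psi(q)\ge\tfrac23L^{-3}(q-1)^2\ge4\kappa(q-1)^2\qquad\text{for } 0<q\le L^2 .
\]
If $\mu$ is an eigenvalue of $M$ and $q=\min(\mu^{-1/2},L^2)$, then
\[
\log\mu\ \ge\ q^2\mu-1-2\log q-\tfrac12\psi(q)\ =\ q^2\mu+2-3q^{2/3}+\tfrac12\psi(q).
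\]
This is clear if $q=\mu^{-1/2}$. Otherwise, the middle expression is at most $-\frac12\psi(L^2)\le-8\log r$, and Lemma~\ref{lem:M} applies.

Put $P=VV^\top$, so that $0\preceq P\preceq I$. Summing over the eigenvalues gives
\[
0\ \ge\ \|QV'\|_F^2+\tr\big((I-P)(Q^2+2I-3Q^{2/3})\big)+\tr\big(P(2I-3Q^{2/3})\big)+2\kappa\|Q-I\|_F^2 .
\]
The second term is nonnegative because $q^2+2\ge3q^{2/3}$. In the third term, $P=\ell\sum_ic_i^2z_iz_i^\top$, and $z_i^\top Q^{2/3}z_i\le q_i^{2/3}$ by concavity. For half of the last term, use $\|Q-I\|_F^2\ge\|(Q-I)V\|_F^2$. Dividing by $\ell\le1$ gives the result.
\end{proof}

\subsection{A linear test for each basis vector}

The next lemma separates the indices that $U$ reproduces well, collected in $\mathcal I$, from the others, collected in $\mathcal J$.

\begin{lemma}\label{lem:match}
After permuting the columns of $U$ and changing the signs of some of them, there are a partition $\{1,\dots,r\}=\mathcal I\cup\mathcal J$ and vectors $y_1,\dots,y_r$ with the following properties.
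\begin{enumerate}
\item[(i)] If $i\in\mathcal I$, then $\|u_i-z_i\|\le\nu$, $y_i=z_i/\ip{u_i}{z_i}$, and $|\ip{u_l}{z_i}|\le\tau$ for $l\ne i$.
\item[(ii)] If $i\in\mathcal J$, then $|\ip{u_l}{y_i}|\le1-L^{-20}$ for all $l$.
\item[(iii)] For some permutation $\pi$, each $y_i$ is a combination of $z_i$ and $z_{\pi(i)}$ whose coefficients have absolute values summing to at most $L^3$.
\item[(iv)] With $g_i=\ip{y_i}{a_i}-1$ and $\Gamma=\sum_ic_i^2g_i$, we have
$2\Gamma\ge\frac1{10}L^{-14}|\mathcal J|+\kappa\|Q-I\|_F^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
Say that column $j$ \emph{meets} index $i$ if $|\ip{u_j}{z_i}|>\tau$. Put $i$ in $\mathcal I$ if exactly one column meets it and this column is within distance $\nu$ of $z_i$ or $-z_i$. Such a column meets no other index, since $\nu+2\varepsilon\le\tau$. We can therefore give it the label $i$ and choose its sign so that (i) holds. The columns labelled by $\mathcal J$ meet only indices in $\mathcal J$.

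\emph{The excess of an index.} Let $\gamma_i=\max(\tau,\max_j|\ip{u_j}{z_i}|)$ and
\[
x_i=\gamma_i^2+2c_i^3q_i/\gamma_i-3c_i^2q_i^{2/3}+\kappa c_i^2\|Qz_i-z_i\|^2 .
\]
For $\gamma,b>0$ we have $\gamma^2+2b^3/\gamma-3b^2=(\gamma-b)^2(\gamma+2b)/\gamma\ge(\gamma-b)^2$. We apply this with $b=c_iq_i^{1/3}$. Since $|q_i^{1/3}-1|\le|q_i-1|\le\|Qz_i-z_i\|$, we get
\begin{equation}\label{excess}
(\gamma_i-c_i)^2\le2x_i/\kappa,\qquad \|Qz_i-z_i\|^2\le2x_i/\kappa .
\end{equation}
Let $\Gamma_0=\sum_ic_i^2(c_iq_i/\gamma_i-1)$, which is the value of $\Gamma$ for the tests $z_i/\gamma_i$. Add $2\Gamma_0$ to both sides of Lemma~\ref{lem:quad}. For $i\in\mathcal I$ we have $\|u_i\|^2-\gamma_i^2+x_i\ge0$, so
\begin{equation}\label{gamma0}
2\Gamma_0\ge R+\kappa\|Q-I\|_F^2,\qquad\text{where } R=\sum_{j\in\mathcal J}\|u_j\|^2+\sum_{i\in\mathcal J}(x_i-\gamma_i^2).
\end{equation}
For $i,j\in\mathcal J$, define
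\[
t_i=\sum_{j\text{ meets }i}\ip{u_j}{z_i}^2,\qquad E_i=t_i-\gamma_i^2+x_i,\qquad o_j=\|u_j\|^2-(1-3\varepsilon)\sum_{i\text{ met by }j}\ip{u_j}{z_i}^2 .
\]
By \eqref{rip}, $o_j\ge0$. If no column meets $i$, then $t_i=0$, and \eqref{excess} gives $E_i=x_i-\tau^2\ge\kappa/8$. Otherwise $t_i\ge\gamma_i^2$, and \eqref{excess} gives $\gamma_i^2\le4+4x_i/\kappa$. In both cases $E_i\ge0$ and $3\varepsilon t_i\le E_i/2+12\varepsilon$. Therefore
\begin{equation}\label{R}
R=\sum_{j\in\mathcal J}o_j+\sum_{i\in\mathcal J}(E_i-3\varepsilon t_i)\ \ge\ \sum_{j\in\mathcal J} o_j+\frac12\sum_{i\in\mathcal J} E_i-12\varepsilon|\mathcal J| .
\end{equation}

\emph{Counting the indices in $\mathcal J$.} Call $i\in\mathcal J$ \emph{cheap} if $E_i<L^{-14}$. A cheap index is met by exactly one column, and \eqref{excess} gives
\begin{equation}\label{cheap}
|\gamma_i-1|\le\nu/2,\qquad \|Qz_i-z_i\|\le\nu/2 .
\end{equation}
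Call a cheap index \emph{shared} if its column meets another cheap index, and let $b$ be the number of shared indices. The other indices in $\mathcal J$ are of three kinds.
\begin{itemize}
\item The index is not cheap. There are at most $L^{14}\sum E_i$ of these.
\item It is cheap, and its column meets an index $i'$ that is not cheap. At most $1+E_{i'}/\tau^2\le2L^{14}E_{i'}$ columns meet $i'$. So there are at most $2L^{14}\sum E_i$ of these.
\item It is cheap, and its column $j$ meets no other index. Since the index is not in $\mathcal I$, \eqref{cheap} shows that $u_j$ is at distance at least $\nu/2$ from the line through $z_i$. Thus $o_j\ge\nu^2/4$, and there are at most $L^{14}\sum o_j$ of these.
\end{itemize}
With \eqref{R}, this gives
\begin{equation}\label{R2}
R\ge\tfrac16L^{-14}(|\mathcal J|-b)-12\varepsilon|\mathcal J| .
\end{equation}

\emph{The tests.} Let $\pi$ permute cyclically the shared indices of each column, and fix all other indices. For a shared index $i$ with column $j$, let $y_i=3(z_i-\epsilon_i z_{\pi(i)})$, where $\epsilon_i$ is the sign of $\ip{u_j}{z_i}\ip{u_j}{z_{\pi(i)}}$. By \eqref{cheap}, $|\ip{u_j}{y_i}|\le3\nu$, and $|\ip{u_l}{y_i}|\le6\tau$ for $l\ne j$. Also $\ip{y_i}{a_i}\ge2.9$, whereas $c_iq_i/\gamma_i\le1.1$.

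For the remaining $i\in\mathcal J$, let $y_i=(1-L^{-20})z_i/\gamma_i$. Then (ii) and (iii) hold. Since $q_i/\gamma_i\le L^5$, we have $\Gamma\ge\Gamma_0+b-2L^{-15}|\mathcal J|$. Together with \eqref{gamma0} and \eqref{R2}, this proves (iv).
\end{proof}

From now on, $U$ is permuted and signed as in Lemma~\ref{lem:match}. We measure its distance to the ground truth by
\[
D=|\mathcal J|+\sum_{i\in\mathcal I}\|d_i\|,\qquad d_i=a_i-u_i .
\]
For $i\in\mathcal I$ we have $g_i=\ip{y_i}{d_i}$.

\subsection{Combining the tests into a random halfspace}

Let $\theta_i'=\theta_i(1+\sign(g_i)/r)$. Let $T$ contain each index $i$ independently with probability $2\theta_i'\in[\theta,3\theta]$. Let $s_1,\dots,s_r$ be independent uniform signs, and put $S=\{i\in T\mid s_i=1\}$. The weights $\omega_i$ are independent of $T$ and $s$.

The set $S$ is the support of the data point. It contains each $i$ independently with probability $\theta'_i$. Its law therefore has density at most $(1+1/r)^r\le3$ with respect to the law in the definition of a cover. The indices in $T\setminus S$ serve only to provide random signs, which nonnegative data do not have.

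\paragraph{Tilting the tests}
The number $g_i$ sees only one component of $d_i$. To detect the others, let $\mathcal N$ be the set of matrices $\Xi=[\xi_i]_{i\in\mathcal I}$ such that
\[
\|\Xi\|\le\sqrt\lambda,\qquad \ip{\xi_i}{u_i}=0,\qquad |\ip{\xi_i}{u_l}|\le1\qquad\text{for all } i\in\mathcal I\text{ and all } l .
\]
This set is compact and symmetric. Fix $\Xi\in\mathcal N$ that maximizes $\sum_{i\in\mathcal I}\theta_i'\ip{\xi_i}{d_i}$, and call the maximum $\Theta$. Define
\[
\tilde y_i=y_i+\tfrac\alpha2\xi_i\quad(i\in\mathcal I),\qquad \tilde y_i=y_i\quad(i\in\mathcal J),\qquad Y=[\tilde y_1,\dots,\tilde y_r].
\]
The entry $(i,i)$ of $U^\top Y$ equals $1$ for $i\in\mathcal I$. Let $N$ be $U^\top Y$ with these entries replaced by zero. We use index sets as subscripts to denote submatrices. Lemma~\ref{lem:match} and \eqref{theta} give
\begin{equation}\label{norms}
\|Y\|\le4L^3\sqrt\lambda,\qquad \|Y_{\mathcal I}\|\le2\sqrt\lambda,\qquad \sqrt\theta\,\|N\|\le L^{-61}.
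\end{equation}
Moreover, $|N_{li}|\le2\tau$ for $i\in\mathcal I$, and $|N_{li}|\le1-L^{-20}$ for $i\in\mathcal J$.

Let $N^{(t)}$ be $N$ with all entries larger than $t$ in absolute value replaced by zero.

\begin{lemma}\label{lem:sub}
Let $t\ge\sqrt\theta\|N\|$ be positive. With probability at least $1-r^{-101}$, we have $\|N^{(t)}_{T,T}\|\le Lt$ and $\|N^{(t)}_{l,T}\|\le Lt$ for every row $l$.
\end{lemma}
\begin{proof}
These norms increase with $T$, so we may assume that all inclusion probabilities equal $3\theta$. The squared norm of a restricted row is a sum of independent variables in $[0,t^2]$, with total mean at most $3t^2$. By Chernoff's bound, it exceeds $L^2t^2$ with probability at most $2^{-L^2}$.

For the submatrix we use \cite[Theorem 1.1]{Tropp}. It implies that, for a Hermitian $r$-by-$r$ matrix $B$ with zero diagonal and for $q\ge2\log r$,
\[
\big(\E\|B_{T,T}\|^q\big)^{1/q}\le C\Big(q\max_{i,j}|B_{ij}|+\sqrt{\theta q}\,\max_j\|B(:,j)\|+\theta\|B\|\Big),
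\]
where $C$ is an absolute constant. The rows and columns of $N^{(t)}$ have norm at most $\|N\|\le t/\sqrt\theta$. Those of $N-N^{(t)}$ have $\ell_1$ norm at most $\|N\|^2/t$. Hence $\|N^{(t)}\|\le\|N\|+\|N\|^2/t\le2t/\theta$. The diagonal of $N^{(t)}$ contributes at most $t$. Apply the moment bound to the Hermitian and skew-Hermitian parts of the remainder, with $q=103\log r$. Markov's inequality completes the proof.
\end{proof}

Let $\mathcal E$ be the event that the bounds of Lemma~\ref{lem:sub} hold for $t=2\tau$, $t=\alpha$ and $t=L^{-25}$. It depends only on $T$. By \eqref{theta}, both $\Prob(\mathcal E^c)$ and $\Prob(\mathcal E^c\mid i\in T)$ are at most $r^{-99}$.

\paragraph{Removing conflicts}
Say that $i'\ne i$ \emph{conflicts} with $i\in\mathcal J$ if $|N_{i'i}|>\alpha$, or if some row $l$ has both $|N_{li}|>\alpha$ and $|N_{li'}|>\alpha$.

Column $i$ of $N$ has at most $\lambda\|y_i\|^2/\alpha^2\le\lambda L^{52}$ entries above $\alpha$ in absolute value. An entry $|N_{li'}|>\alpha$ forces $|\ip{u_l}{y_{i'}}|>\alpha/2$. So, by Lemma~\ref{lem:match}(iii) and \eqref{rip}, each row has at most $16\lambda L^{52}$ such entries. At most $17\lambda^2L^{104}$ indices therefore conflict with $i$, and
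\begin{equation}\label{conflict}
\Prob(\text{some index in $T$ conflicts with } i\mid i\in T)\le L^{-25}.
\end{equation}
Let $K=T\cap\mathcal I$. Let $K'$ consist of $K$ and of those $i\in T\cap\mathcal J$ with which no index in $T$ conflicts.

\paragraph{The halfspace}
On $\mathcal E$ we have $\|N_{K,K}\|\le2L\tau$ and $\|N_{K,K'\setminus K}\|\le L\alpha$. We can thus define
\[
B=(I+N_{K,K})^{-1}N_{K,K'},\qquad \hat Y=[\hat y_i]_{i\in K'}=Y_{K'}-Y_KB,\qquad y=\sum_{i\in K'}s_i\hat y_i .
\]
We set $\hat y_i=0$ for $i\in T\setminus K'$. Note that $\|B\|\le1/2$, $\|\hat Y\|\le\sqrt r$ and $\|y\|\le r$. Since $U_K^\top Y_K=I+N_{K,K}$,
\begin{equation}\label{dual}
\ip{u_l}{\hat y_i}=\mathbf 1_{l=i}\quad\text{and}\quad \ip{u_l}{y}=s_l\qquad\text{for } l\in K,\ i\in K'.
\end{equation}

\begin{lemma}\label{lem:valid}
With probability at least $1-r^{-98}$, the event $\mathcal E$ holds and $|\ip{u_l}{y}|\le1$ for all $l$. If $\mathcal J=\emptyset$, then on the same event $|\ip{u_l}{y}|\le1/2$ and $\|\hat Y^\top u_l\|\le1/2$ for all $l\notin T$.
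\end{lemma}
\begin{proof}
Fix $T$ satisfying $\mathcal E$. For $l\in K$, use \eqref{dual}. For $l\notin K$, we have $u_l^\top\hat Y=N_{l,K'}-N_{l,K}B$. By Hoeffding's inequality, a fixed vector $w$ satisfies $|\ip ws|\le L\|w\|$ except with probability $2\exp(-L^2/2)$.

Suppose that $|N_{li}|>\alpha$ for some $i\in K'\setminus K$. All other entries of $N_{l,T}$ are then at most $\alpha$ in absolute value. So $u_l^\top\hat Y$ is the single entry $N_{li}$ plus a vector of norm at most $2L\alpha$. This gives $|\ip{u_l}y|\le1-L^{-20}+2L^2\alpha\le1$.

Otherwise, all entries of $N_{l,K'}$ are at most $2\tau$ in absolute value. Then $\|\hat Y^\top u_l\|\le4L\tau$, and $|\ip{u_l}y|\le4L^2\tau\le1/2$. A union bound over $l$ concludes the proof.
\end{proof}

The amount by which the data point lies outside the halfspace $\{x\mid\ip yx\le1\}$ is measured by
\[
\Phi=\ind\sum_{i\in S}\omega_i\big(\ip y{a_i}-1\big).
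\]
Both bounds in the next lemma are linear in $D$. This is what yields exact recovery.

\begin{lemma}\label{lem:mean}
We have $\E\Phi\ge r^{-4}D$ and $(\E\Phi^2)^{1/2}\le r^3D$.
\end{lemma}
\begin{proof}
For $i\in S\cap\mathcal I$, \eqref{dual} gives $|\ip y{a_i}-1|=|\ip y{d_i}|\le r\|d_i\|$. For $i\in\mathcal J$, we have $|\ip y{a_i}-1|\le r^2$. Since $\E\omega_i^2\le r$, the second bound follows.

For the first bound, note that $i\in T$ belongs to $S$ with indicator $(1+s_i)/2$, and that the vectors $\hat y_i$ depend only on $T$. Averaging over the signs and the weights gives
\begin{equation}\label{mean}
\E\Phi=\sum_i\theta_i'\,m_i,\qquad m_i=\E\big[\ind(\ip{\hat y_i}{a_i}-1)\ \big|\ i\in T\big].
\end{equation}

\emph{Indices in $\mathcal J$.} We have $|\ip{y_i}{a_i}|\le2L^5$. If $i\in K'$, then $|\ip{\hat y_i-y_i}{a_i}|\le\|Y_K^\top a_i\|$, whose conditional mean is at most $\sqrt{3\theta}\,\|Y_{\mathcal I}\|\|a_i\|\le L^{-60}$. With \eqref{conflict}, we obtain $m_i\ge g_i-L^{-19}$.

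\emph{Indices in $\mathcal I$.} By \eqref{dual}, $\ip{\hat y_i}{a_i}-1=\ip{\hat y_i}{d_i}$. Therefore
\[
m_i=\Prob(\mathcal E\mid i\in T)\ip{\tilde y_i}{d_i}-\ip{b_i}{d_i},\qquad
b_i=\E\big[\ind\,Y_K(I+N_{K,K})^{-1}N_{K,i}\ \big|\ i\in T\big].
\]
We claim that
\begin{equation}\label{bias}
[b_i]_{i\in\mathcal I}\in\tfrac\alpha4\,\mathcal N .
\end{equation}
First, $\ip{b_i}{u_i}=0$, because $\ip{\hat y_i}{u_i}=\ip{\tilde y_i}{u_i}=1$. Second, on $\mathcal E$ we have $\|Y_K^\top u_l\|\le2$ for every $l$. Since $N_{ii}=0$,
\[
|\ip{b_i}{u_l}|\le4\,\E\|N_{K,i}\|\le4\sqrt{3\theta}\,\|N\|\le\alpha/4 .
\]
It remains to bound the spectral norm. Fix a unit vector $x$ and let $w=\ind(I+N_{K,K})^{-\top}Y_K^\top x$. By \eqref{norms}, $\E\|w\|^2\le48\theta\lambda$. Split $N=N'+N''$ with $N'=N^{(L^{-25})}$. On $\mathcal E$ we have $\|N'_{K,K}\|\le L^{-24}$ and $\|N''_{K,K}\|\le1$. Since $\Prob(i\in T)\ge\theta$, Jensen's inequality gives
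\[
\sum_{i\in\mathcal I}\E\big[w^\top N'_{K,i}\mid i\in T\big]^2\le\theta^{-1}\E\|w^\top N'_{K,K}\|^2\le48L^{-48}\lambda .
\]
Column $i$ of $N''$ has at most $L^{50}\|N\|^2$ nonzero entries, none of them on the diagonal. So, given $i\in T$, the vector $N''_{K,i}$ is nonzero with probability at most $3L^{-72}$. The Cauchy--Schwarz inequality gives
\[
\sum_{i\in\mathcal I}\E\big[w^\top N''_{K,i}\mid i\in T\big]^2\le3L^{-72}\theta^{-1}\E\|w^\top N''_{K,K}\|^2\le144L^{-72}\lambda .
\]
Hence $(\sum_i\ip x{b_i}^2)^{1/2}\le8L^{-24}\sqrt\lambda\le\frac\alpha4\sqrt\lambda$, which proves \eqref{bias}.

\emph{Summation.} In \eqref{mean}, the tilt contributes $\alpha\Theta/2$. By \eqref{bias} and the definition of $\Theta$, the vectors $b_i$ remove at most $\alpha\Theta/4$. Also $\sum_i\theta_i'g_i=\theta\Gamma+\frac1r\sum_i\theta_i|g_i|$. Thus
\begin{equation}\label{sum}
\E\Phi\ \ge\ \theta\big(\Gamma-2L^{-19}|\mathcal J|\big)+\frac1{2r^2}\sum_{i\in\mathcal I}|g_i|+\frac\alpha4\Theta-r^{-90}D ,
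\end{equation}
where the last term accounts for $\mathcal E^c$. By Lemma~\ref{lem:match}(iv), the first term is at least $r^{-2}|\mathcal J|$.

Let $d_i^\perp$ be the component of $d_i$ orthogonal to $u_i$. If it is nonzero, the matrix whose only nonzero column is $d_i^\perp/(\sqrt\lambda\|d_i^\perp\|)$, in position $i$, belongs to $\mathcal N$. Hence
\[
\frac\alpha4\Theta\ \ge\ \frac{\alpha\theta}{8\sqrt\lambda}\max_{i\in\mathcal I}\|d_i^\perp\|\ \ge\ r^{-3}\sum_{i\in\mathcal I}\|d_i^\perp\| .
\]
Finally, $d_i=(g_i-\ip{y_i}{d_i^\perp})u_i+d_i^\perp$, so $\|d_i\|\le3(|g_i|+\|d_i^\perp\|)$. Substituting in \eqref{sum} gives $\E\Phi\ge r^{-4}D$.
\end{proof}

\subsection{Identifiability and robustness to noise}

\begin{theorem}[Uniqueness of the minimum-volume cover]\label{th:main}
Let Assumption~\ref{ass} hold and let $0\le\eta\le r^{-30}$. If $W'$ is an $\eta$-cover with $f(W')\le f(W)$, then there is a permutation matrix $\Pi$ such that
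\[
\|\Sigma^{-1/2}(W'\Pi-W)\|_F\le r^{23}\eta .
\]
In particular, $W'\Pi=W$ when $\eta=0$.
\end{theorem}
\begin{proof}
Let $\bar u_l=\pm u_l$ be the columns of $U$ before the sign changes of Lemma~\ref{lem:match}. We have $\|Q\|/\sqrt\ell\le r$, and $W'$ is an $\eta$-cover. So, with probability at least $1-3r^{-20}$,
\begin{equation}\label{contain}
\sum_{j\in S}\omega_j\big(\ip w{a_j}-1\big)\le r\eta\|w\|\sum_{j=1}^r\omega_j\qquad\text{for all $w$ such that } \max_l\ip w{\bar u_l}\le1 .
\end{equation}

\emph{Bounding $D$.} Suppose $D>0$. By Lemma~\ref{lem:mean} and the Cauchy--Schwarz inequality, $\Phi>r^{-4}D/2$ with probability at least $r^{-14}/4$. Also $\Prob(\sum_j\omega_j>r^{16})\le r^{-15}$. So there is an outcome with $\Phi>r^{-4}D/2$ and $\sum_j\omega_j\le r^{16}$, in which \eqref{contain} and the conclusion of Lemma~\ref{lem:valid} hold. Taking $w=y$ gives
\[
D\le2r^{22}\eta .
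\]
This also holds if $D=0$. In particular $D<1$, so $\mathcal J=\emptyset$. Then $\Gamma\le4D$, and Lemma~\ref{lem:match}(iv) gives $\|Q-I\|\le1/2$.

\emph{Excluding sign changes.} Suppose $\bar u_i=-u_i$ for some $i$. With probability at least $1/(16r^2)$ we have $i\in S$ and $\omega_i\ge1/2$. Choose such an outcome in which, in addition, $\sum_j\omega_j\le r^4$, and \eqref{contain} and the conclusion of Lemma~\ref{lem:valid} hold.

Let $w=y+\hat y_i$, so that $\|w\|\le2r$. By \eqref{dual} and Lemma~\ref{lem:valid}, $\ip w{\bar u_i}=-2$ and $|\ip w{\bar u_l}|\le1$ for $l\ne i$. Thus \eqref{contain} applies to $w$. Its left side equals $\omega_i+\sum_{j\in S}\omega_j\ip w{d_j}\ge\frac12-2r^5D$, and its right side is at most $2r^6\eta$. This is impossible for $\eta\le r^{-30}$.

So no sign was changed, and $V'\Pi-V=\sqrt\ell\,Q^{-1}(U-A)$ for the permutation $\Pi$ of Lemma~\ref{lem:match}. This matrix has Frobenius norm at most $2D\le r^{23}\eta$.
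\end{proof}

\section{Scattered data and random data}\label{sec:data}

We now pass from covers to finite data sets. Say that $W'$ is an \emph{$\eta$-competitor} if $f(W')\le f(W)$ and every column of $WH$ is within distance $\sigma\eta$ of $\conv(W')$. This notion includes the three usual formulations.
\begin{itemize}
\item A feasible solution of \ref{minvol} that is at least as good as $W$ is a $0$-competitor.
\item Suppose each data point has noise of norm at most $\epsilon$, and the constraint in \ref{minvol} is relaxed to allow residuals of that size, as in \cite{BGS}. Then every minimizer is a $(2\epsilon/\sigma)$-competitor.
\item For $X=WH$, every minimizer of the penalized model is an $\eta$-competitor with $\sigma^2\eta^2=\tilde\lambda\,(f(W)-r\log\delta)$, because $f\ge r\log\delta$.
\end{itemize}
Further constraints satisfied by $W$, such as nonnegativity, only reduce the set of competitors.

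\begin{theorem}[Recovery under the $p$-SSC]\label{th:ssc}
Let $H$ satisfy the $p$-SSC, and let Assumption~\ref{ass} hold with $k=p^2L$. Then \ref{minvol} identifies $W$. Moreover, for $\eta\le r^{-30}$, every $\eta$-competitor satisfies $\|\Sigma^{-1/2}(W'\Pi-W)\|_F\le r^{23}\eta$ for some permutation matrix $\Pi$.
\end{theorem}
\begin{proof}
Take $\omega_i=1$. By Chernoff's bound, $|S|\ge p^2$ except with probability $\exp(-k/8)\le r^{-20}$. In that case $\|h\|\le1/p$, so $h\in\conv(H)$. The distance to a convex set is a convex function, so every $\eta$-competitor is an $\eta$-cover. Apply Theorem~\ref{th:main}.
\end{proof}

For random data we assume $m=d$, as is the case after the usual dimension reduction. For \ref{minvol} this loses nothing. Projecting $W'$ onto the column space of $W$ preserves feasibility, and it strictly decreases $f$ if it changes $W'$.

\begin{theorem}[Recovery from random sparse data]\label{th:random}
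Let $m=d$, let Assumption~\ref{ass} hold, and suppose that $|rG_{ii}/\tr G-1|\le k^{-1/2}$ for all $i$. Let $H$ have $n\ge r^{50}$ independent columns with law $\mathcal D(k/r,\dots,k/r)$. With probability at least $1-\exp(-r)$, \ref{minvol} identifies $W$. On the same event, for all $\eta\le r^{-31}$, every $\eta$-competitor satisfies $\|\Sigma^{-1/2}(W'\Pi-W)\|_F\le r^{24}\eta$ for some permutation matrix $\Pi$.
\end{theorem}
\begin{proof}
Convex hulls of $v$ points in $\R^d$ form a class of VC dimension at most $8d^2v\log_2v$ \cite{Kup}. For $v=2dr$ this is at most $r^5$. We use the $\epsilon$-net theorem \cite{BEHW}: for a class of VC dimension $\mathsf d$, a sample of size $C\epsilon^{-1}(\mathsf d\log\frac1\epsilon+\log\frac1\beta)$ ensures, with probability at least $1-\beta$, that every member containing the sample has measure at least $1-\epsilon$. We take $\epsilon=r^{-42}$ and $\beta=\exp(-r)$.

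Let $W'$ be an $\eta$-competitor. The sum of $\conv(W')$ and the $\ell_1$ ball of radius $\sqrt d\,\sigma\eta$ is the convex hull of $2dr$ points, and it contains the sample. So a new data point is farther than $\sqrt d\,\sigma\eta$ from $\conv(W')$ with probability at most $r^{-42}$.

We now change the inclusion probabilities from $\bar\theta=k/r$ to $\theta_i$. The likelihood ratio of the two laws of $S$ has second moment
\[
\prod_i\Big(1+\frac{(\theta_i-\bar\theta)^2}{\bar\theta(1-\bar\theta)}\Big)\le(1+2/r)^r\le9 .
\]
Also $\Prob(S\ne\emptyset)\ge1/2$. By the Cauchy--Schwarz inequality, the failure probability becomes at most $6r^{-21}\le r^{-20}$. Thus $W'$ is a $(\sqrt d\,\eta)$-cover, and Theorem~\ref{th:main} applies.
\end{proof}

Theorem~\ref{th:random} remains true if an adversary adds any number of further data points in $\conv(W)$, since this only removes competitors.

\section{The threshold $d^2/r$}\label{sec:threshold}

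When the data are more mixed, they fit in a cross-polytope that uses only $2d$ columns and has a smaller value of $f$. Let $\sigma_d(W)$ be the smallest nonzero singular value of $W$.

\begin{theorem}[Failure of Min-Vol]\label{th:fail}
Let $\delta\le\sigma_d(W)^2$, and let $k\le r$ be an integer with $k>108\,d^2/r$. Suppose that, for some $\ell>0$, every $x$ with at most $k$ nonzero entries satisfies $\frac12\ell\|x\|^2\le x^\top Gx\le\frac32\ell\|x\|^2$. If all columns of $H$ have norm at most $2/\sqrt k$, then $W$ is not optimal for \ref{minvol}.
\end{theorem}
\begin{proof}
Let $V=\Sigma^{-1/2}W$, and let $h$ be a column of $H$. Sort its entries in decreasing order and split them into blocks of length $k$. The norms of the blocks sum to at most $\|h\|+1/\sqrt k\le3/\sqrt k$. Since $r\ell/2\le\tr G\le d$, we get $\|Vh\|^2\le27d/(rk)$.

Any $k$ columns of $V$ are linearly independent, so $k\le d$ and $r\ge2d$. Let $O$ be an orthonormal basis of the column space of $V$, and set
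\[
V'=\rho\,[O,\,-O,\,0]\in\R^{m\times r},\qquad \rho^2=\frac{27d^2}{rk}<\frac14 .
\]
The polytope $\conv(V')$ contains the ball of radius $\rho/\sqrt d$ of that space, so $W'=\Sigma^{1/2}V'$ is feasible. We have $V'V'^\top=2\rho^2OO^\top$, while $\delta\le\sigma_d(W)^2$ gives $VV^\top\succeq\frac12OO^\top$. Hence $f(W')-f(W)=\logdet(I+V'V'^\top-VV^\top)<0$.
\end{proof}

With $k=1$ the condition on $H$ always holds. So, if $r>108\,d^2$ and the entries $G_{ii}$ are within a factor of three of one another, \ref{minvol} fails for every $H$, including separable ones.

We now show that both sides of the threshold apply to the same matrices. Let $\Omega\in\R^{(d-1)\times r}$ have independent standard Gaussian entries, and let
\begin{equation}\label{gauss}
W=F\begin{pmatrix}e^\top\\ \Omega\end{pmatrix},\qquad 0<\delta\le\sigma_d(W)^2/r,
\end{equation}
where $F$ is any invertible $d$-by-$d$ matrix. Then $\conv(W)$ is an affine image of a Gaussian polytope. The matrix $F$ may depend on $\Omega$, so $W$ can be made nonnegative.

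\begin{theorem}[Threshold for Gaussian polytopes]\label{th:gauss}
There are absolute constants $c,C>0$ such that, for $2\le d\le r\le\exp(cd)$, the following hold for \eqref{gauss} with probability at least $1-1/r$ over $\Omega$.
\begin{enumerate}
\item[(a)] Let $1\le p\le\sqrt{r-1}$. If $p^2\le d^2/(rL^{131})$, then \ref{minvol} identifies $W$ for every $H$ satisfying the $p$-SSC. If $p^2\ge Cd^2/r$, it fails for some such $H$.
\item[(b)] Let $1\le k\le r$, and let $H$ have $n\ge r^{50}$ independent columns with law $\mathcal D(k/r,\dots,k/r)$ and constant weights. If $k\le d^2/(rL^{130})$, then \ref{minvol} identifies $W$ with probability at least $1-1/r$ over $H$. If $k\ge C(d^2/r)\log n$, it fails with probability at least $1-1/r$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $P$ be the projector onto the row space of $W$, so that $(1-1/r)P\preceq G\preceq P$. This row space is the sum of the line through $e$ and a uniformly random $(d-1)$-dimensional subspace of $e^\perp$.

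For a fixed vector of $e^\perp$ and $0<t<1$, the squared norm of its projection onto the random subspace is within a factor $1\pm t$ of its mean, except with probability $2\exp(-c'dt^2)$ \cite{DG}. Take a union bound over the supports of size $s$ and over a $\frac14$-net of size $9^s$ for each of them, as in \cite{BDDW}. An $s$-sparse vector also satisfies $(e^\top x)^2\le s\|x\|^2$. It follows that, with probability at least $1-1/(3r)$, all $s$-sparse $x$ satisfy
\begin{equation}\label{gaussrip}
\Big|x^\top Gx-\frac dr\|x\|^2\Big|\le t_s\,\frac dr\|x\|^2,\qquad t_s=C'\sqrt{\frac{s\,(1+\log(r/s))}d},
\end{equation}
provided $t_s<1$. Here $c'$ and $C'$ are absolute constants. We use \eqref{gaussrip} for at most three values of $s$.

\emph{Identifiability.} In both statements, $r\le d^2/L^{130}$. Take $\ell=d/r$. For $s=\lceil L^{53}r/d\rceil$ we have $t_s\le L^{-15}$, which is Assumption~\ref{ass}.a. For $s=1$ we get $|rG_{ii}/\tr G-1|\le4t_1\le k^{-1/2}$ whenever $k\le d/L^{130}$. Apply Theorems~\ref{th:ssc} and~\ref{th:random}.

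\emph{Failure.} Since $p^2\le r$ and $k\le r$, in both statements $r/d\ge\sqrt C$. Let $k'=\lfloor108\,d^2/r\rfloor+1$, so that $k'\le\max(1,216\,d^2/r)$. For $C$ large and $c$ small, $t_{k'}\le1/2$. By Theorem~\ref{th:fail}, it suffices that the columns of $H$ have norm at most $2/\sqrt{k'}$.

In (a) we have $p^2\ge k'$. Intersect $\Delta^r$ with a polytope lying between the balls of radii $1/p$ and $2/p$, and take the vertices as the columns of $H$. In (b) there is nothing to check if $k'=1$. Otherwise, $k\ge k'$ and $k\ge(C/108)\log n$. By Chernoff's bound, all $n$ supports have size at least $k/4$, except with probability $n\exp(-k/4)\le1/r$.
\end{proof}

\begin{remark}[Min-Vol vs.\ the FBC]
Part (b) includes data sets in which no facet of $\conv(W)$ is spanned by data points. Let $r\ge2d$ and $k\ge6\log(rn)$. Almost surely, each facet has $d-1$ vertices. A given data point lies on a given facet with probability at most $2\exp(-k/2)$. So the probability that some facet contains $d-1$ data points is at most $(2rn\exp(-k/2))^{d-1}\le1/r$. The FBC then fail on every facet, and \ref{minvol} still identifies $W$ as long as $k\le d^2/(rL^{130})$.
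\end{remark}

\section{Conclusion}

We have shown that volume minimization does not need a basis matrix of full column rank. For incoherent $W$, the log-determinant model has the ground truth as its unique global minimizer when the data mix up to $d^2/(r\,\mathrm{polylog}\,r)$ basis vectors, and the recovery is stable under small noise (Theorems~\ref{th:main}--\ref{th:random}). Above a constant multiple of $d^2/r$, a cross-polytope does better (Theorem~\ref{th:fail}). The threshold for Gaussian polytopes is thus determined up to logarithmic factors (Theorem~\ref{th:gauss}).

It remains open to remove the logarithmic factors, to find the true sample complexity, and to treat matrices whose leverage scores $G_{ii}$ are very unequal.

\small
\begin{thebibliography}{99}
\bibitem{AG} Abdolali, M., Gillis, N.: Simplex-structured matrix factorization: Sparsity-based identifiability and provably correct algorithms. arXiv:2007.11446 (2020)
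\bibitem{AGKM} Arora, S., Ge, R., Kannan, R., Moitra, A.: Computing a nonnegative matrix factorization -- provably. In: STOC (2012)
\bibitem{BDDW} Baraniuk, R., Davenport, M., DeVore, R., Wakin, M.: A simple proof of the restricted isometry property for random matrices. Constr. Approx. 28 (2008)
\bibitem{BGS} Barbarino, G., Gillis, N., Saha, S.: Robustness of minimum-volume nonnegative matrix factorization under an expanded sufficiently scattered condition. arXiv:2511.04291 (2025)
\bibitem{BEHW} Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik--Chervonenkis dimension. J. ACM 36 (1989)
\bibitem{CP} Cand\`es, E.J., Plan, Y.: Near-ideal model selection by $\ell_1$ minimization. Ann. Statist. 37 (2009)
\bibitem{CT} Cand\`es, E.J., Tao, T.: Decoding by linear programming. IEEE Trans. Inf. Theory 51 (2005)
\bibitem{DG} Dasgupta, S., Gupta, A.: An elementary proof of a theorem of Johnson and Lindenstrauss. Random Struct. Algorithms 22 (2003)
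\bibitem{FMHS} Fu, X., Ma, W.K., Huang, K., Sidiropoulos, N.D.: Blind separation of quasi-stationary sources: Exploiting convex geometry in covariance domain. IEEE Trans. Signal Process. 63 (2015)
\bibitem{Fuchs} Fuchs, J.J.: On sparse representations in arbitrary redundant bases. IEEE Trans. Inf. Theory 50 (2004)
\bibitem{GZ} Ge, R., Zou, J.: Intersecting faces: Non-negative matrix factorization with new guarantees. In: ICML (2015)
\bibitem{GW} Geng, Q., Wright, J.: On the local correctness of $\ell^1$-minimization for dictionary learning. In: ISIT (2014)
\bibitem{SNPA} Gillis, N.: Successive nonnegative projection algorithm for robust nonnegative blind source separation. SIAM J. Imaging Sci. 7 (2014)
\bibitem{GS} Gribonval, R., Schnass, K.: Dictionary identification -- sparse matrix-factorization via $\ell_1$-minimization. IEEE Trans. Inf. Theory 56 (2010)
\bibitem{HH} Hu, J., Huang, K.: Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization. In: NeurIPS (2023)
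\bibitem{Kup} Kupavskii, A.: The VC-dimension of $k$-vertex $d$-polytopes. Combinatorica 40 (2020)
\bibitem{LAG} Leplat, V., Ang, A.M.S., Gillis, N.: Minimum-volume rank-deficient nonnegative matrix factorizations. In: ICASSP (2019)
\bibitem{Lin} Lin, C.H., Ma, W.K., Li, W.C., Chi, C.Y., Ambikapathi, A.: Identifiability of the simplex volume minimization criterion for blind hyperspectral unmixing: The no-pure-pixel case. IEEE Trans. Geosci. Remote Sens. 53 (2015)
\bibitem{SH} Sun, Y., Huang, K.: Global identifiability of overcomplete dictionary learning via L1 and volume minimization. In: ICLR (2025)
\bibitem{Tropp} Tropp, J.A.: Norms of random submatrices and sparse approximation. C. R. Math. Acad. Sci. Paris 346 (2008)
\end{thebibliography}

\end{document}
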